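# Smale's Process without the Jacobian: Exchange Equilibrium in Polylogarithmically Many Rounds of Tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tâtonnement, an auctioneer posts prices and observes only the aggregate excess demand. We ask how many such rounds are needed to clear an Arrow–Debreu exchange market with gross substitutes. Known bounds are polynomial in the number of goods $n$ or in the inverse accuracy $1/\epsilon$. We give a randomized second-order process that needs $O(\kappa\log^8(n\kappa/\epsilon))$ rounds. Here $\kappa$ bounds the elasticity of the cross-price effects, and $\kappa=6\sigma$ is valid for any population of CES traders with elasticities of substitution in $[1,\sigma]$. The bound does not depend on the number of traders, on their endowments, or on how well the market is connected. The proof has two parts: Newton's method can follow a central path with a step length independent of $n$, and each Newton system can be solved from polylogarithmically many demand observations. We also show that the factor $\kappa$ is necessary up to logarithms.

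## 1. Introduction

An exchange market consists of $n$ divisible goods, each in unit supply, and $m$ traders. Trader $i$ owns a bundle $e_i\in\mathbb R^n_+$, with $\sum_i e_i=\mathbf 1$. At prices $p>0$, her demand and the market's excess demand are
$$x_i(p)=\arg\max\{u_i(x):x\ge0,\ \langle p,x\rangle\le\langle p,e_i\rangle\},\qquad z(p)=\sum_i x_i(p)-\mathbf 1 .$$
As in Chen et al. (2017) and Bei et al. (2019), $p$ is an *$\epsilon$-approximate equilibrium* if
$$z(p)\le\epsilon\mathbf 1. \tag{1.1}$$
Every trader then receives an optimal bundle, and no good, however cheap, is over-demanded by more than a fraction $\epsilon$.

The appeal of a price system is that nobody has to collect the traders' preferences. This paper studies how much the auctioneer has to observe instead.

### 1.1. Related work and motivation

We consider mechanisms that repeat the following *round*:

- post a price vector $p$;
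- receive a report of the vector $z(p)$;
- choose the next prices from the reports received so far.

The classical rule raises the prices of over-demanded goods. It converges under gross substitutes (Arrow et al. 1959), but its speed near equilibrium is governed by the connectivity of the market (Rabani and Schulman 2021). A discrete version needs a number of rounds polynomial in the input size and $1/\epsilon$ (Codenotti, McCune and Varadarajan 2005). The ellipsoid method (Codenotti, Pemmaraju and Varadarajan 2005) and the ascending-price algorithm of Bei et al. (2019) are polynomial in $\log(1/\epsilon)$, but also in $n$. For general markets, no mechanism is polynomial in $n$ and $1/\epsilon$ (Papadimitriou and Yannakakis 2010).

Much faster rates are known when money or fixed budgets anchor the prices (Cole and Fleischer 2008, Cheung et al. 2013). An exchange market has no such anchor. Raising all prices in a nearly self-sufficient sector changes demand very little, and the auctioneer does not know which goods form such sectors.

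Newton's method is the usual remedy for this ill-conditioning, and Smale (1976) proposed it as a price process. It uses the Jacobian of $z$. Saari and Simon (1978) showed that most of this information is indispensable for a process that is to work in all economies.

Zhang, He, Jiang and Ye (2025) recently observed that in Fisher markets with additively homogeneous utilities, the Jacobian is an explicit function of the individual best responses. They built interior-point "second-order tâtonnements" on this formula, state an $O(\sqrt n\log(1/\epsilon))$ iteration bound, and ask about the Arrow–Debreu model. Their thesis is that a second-order process should need no more information than a classical one. We prove it for exchange markets in its literal form: the auctioneer sees only $z(p)$, and no functional form is assumed.

There are two obstacles. First, $z$ is not a gradient, so the usual interior-point analysis does not apply, and that analysis would cost a factor $\sqrt n$ in any case. Second, a small price change reveals one product of the Jacobian with a vector, but never a product with its transpose. For general matrices, solving a linear system from such one-sided products takes $n/2$ of them even at condition number one (Dereziński et al. 2026). Symmetric Laplacians can be learned from polylogarithmically many products (Jambulapati et al. 2018, 2023). Directed Laplacian systems can be solved quickly when their entries are given (Cohen et al. 2018). Our matrices are neither symmetric nor given.

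### 1.2. Contributions

Our main result, Theorem 5.1, is a mechanism that finds an $\epsilon$-approximate equilibrium in
$$O\big(\kappa\log^8(n\kappa/\epsilon)\big)\ \text{rounds}.$$
It applies to every gross-substitutes market whose cross-price effects have elasticity at most $\kappa$ (Assumption 1). This class contains all mixtures of Cobb–Douglas traders, CES traders with substitute goods, and a nonparametric family of non-homothetic traders. To our knowledge, no earlier bound for these exchange markets is polylogarithmic in both $n$ and $1/\epsilon$. For fixed $\kappa$ and $\epsilon=1/\mathrm{poly}(n)$, the whole run observes $n\cdot\mathrm{polylog}(n)$ numbers, whereas one Jacobian has $n^2$ entries.

Theorem 5.2 shows that the factor $\kappa$ is optimal up to logarithms when $n\ge\kappa$. So polylogarithmic convergence is impossible for gross substitutes without further restriction.

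The upper bound rests on two results.

- Newton's method contracts on a ball of radius $\Theta(1/\kappa)$ in a norm defined by the inverse Jacobian (Theorem 3.1).
- An Eulerian Laplacian system can be solved from polylogarithmically many products *without the transpose* (Theorem 4.1). Walras' law puts the Newton systems in this form.

Several ingredients are borrowed. Finite differences in place of Jacobians are standard (Knoll and Keyes 2004). Assumption 1 resembles the $\ell_\infty$ stability used in matrix scaling (Cohen et al. 2017); see Liu et al. (2026) for path following with symmetric M-matrices. Identity (3.3) is the carré du champ formula (Bakry et al. 2014). Reading a geometry off the errors of a solver comes from bootstrap multigrid (Brandt et al. 2011), and we compress that geometry by random projection, as Spielman and Srivastava (2011) do. Lemma 4.1 is a discrete relative of the div–curl estimates of Coifman et al. (1993). Iteration (4.3) is the splitting method of Tseng (2000).

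### 1.3. Organization

Section 2 describes the model and the process. Section 3 develops the calculus of the excess demand, and Section 4 treats the Newton systems. Section 5 states the upper and lower bounds, and Section 6 gives further consequences. All proofs are in the appendices.

## 2. Preliminaries and Overview of the Approach

We use log-prices $y=\log p$ and write $z(y)$ for the excess demand. Functions, products and inequalities of vectors are taken entrywise. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes an absolute constant that may change between occurrences.

We assume that $z$ is twice continuously differentiable and has the usual properties
$$z(y+t\mathbf 1)=z(y)\ \ (t\in\mathbb R),\qquad\langle p,z(y)\rangle=0,\qquad z(y)\ge-\mathbf 1 .$$
The *cross-price effects* are $a_{jk}(y)=\partial z_j/\partial y_k$ for $j\ne k$, and we put $a_{jj}=0$.

**Assumption 1.** There is $\kappa\ge1$ such that, for all $y$ and all $j\ne k$,
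$$a_{jk}(y)\ge0\qquad\text{and}\qquad\sum_l\Big|\frac{\partial a_{jk}}{\partial y_l}(y)\Big|\le\kappa\,a_{jk}(y).$$

The first inequality is weak gross substitutability. The second says that moving all prices by at most one percent moves each cross-price effect by at most about $\kappa$ percent. The effects may be zero or arbitrarily small.

Reports have finite precision. A *$b$-bit report* at $y$ is any vector $\hat z$, possibly chosen adversarially, with
$$\|\hat z-z(y)\|_\infty\le2^{-b}\big(1+\|z(y)\|_\infty\big).$$
The auctioneer's own arithmetic is exact. Throughout, $n\ge2$, $\epsilon\in(0,\frac12]$, and
$$\ell=\log(n\kappa/\epsilon),\qquad\delta=\frac1{50\kappa},\qquad\varrho=\frac1{6\kappa}.$$

### 2.1. The central path

For $\mu>0$, define
$$H_\mu(y)=\mu\sinh y-z(y).$$
The vector $\sinh y=(p-p^{-1})/2$ is the gradient in $p$ of the barrier $\sum_j(p_j^2/4-\frac12\log p_j)$. We follow the zeros of $H_\mu$ as $\mu$ decreases, staying in the neighborhood
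$$\mathcal C(\mu)=\big\{y:\ |H_\mu(y)_j|\le\delta\mu e^{-|y_j|}\text{ for all }j\big\}.$$

### 2.2. Solving the Newton-type systems from reports

Let $A=\nabla H_\mu(\bar y)$. Reports at $\bar y$ and $\bar y+hv$, for a small $h>0$, give an accurate value of $Av$. This is our only access to $A$.

We never reconstruct $A$. We run the current solver on random test problems and place the goods in a low-dimensional space according to its errors. A few more products describe how $A$ acts on vectors that vary slowly in this space. That is enough to halve the energy of the errors, and we repeat.

### 2.3. The interior-point method

> **Second-order tâtonnement with aggregate reports**
>
> **Input:** $n,\kappa,\epsilon$. Set $y=0$ and $\mu=n/\delta$.
>
> **While** $\mu>\epsilon/\sqrt n$:
> 1. Set $\bar y=y$. Build the solver of Section 4 for $A=\nabla H_\mu(\bar y)$.
> 2. Set $\mu\leftarrow(1-\delta)\mu$.
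> 3. Repeat $\lceil C\ell\rceil$ times: post $e^y$, solve $Ad=-H_\mu(y)$ approximately using the report, and set $y\leftarrow y+d$.
>
> **Output:** $p=e^y$.

## 3. Cross-Price Effects and Scaled Lipschitz Continuity

### 3.1. Calculus of the excess demand

**Lemma 3.1.** *Under Assumption 1, the following hold for all $y,y',u,v$.*

*(a) $(\nabla z(y)v)_j=\sum_ka_{jk}(v_k-v_j)$, and $\sum_jp_j\,\partial z_j/\partial y_k=-p_kz_k$.*

*(b) $a_{jk}(y')\le e^{\kappa\|y'-y\|_\infty}a_{jk}(y)$, and $\sum_ka_{jk}(y)\le\kappa(1+z_j(y))$.*

*(c) $|\nabla^2z_j(y)[u,v]|\le\kappa\big(\sum_ka_{jk}(u_k-u_j)^2\big)^{1/2}\big(\sum_ka_{jk}(v_k-v_j)^2\big)^{1/2}$.*

### 3.2. Additive utility functions

The inequalities in Assumption 1 are preserved under sums, so they can be checked one trader at a time.

**Lemma 3.2.** *Suppose each trader has a nonzero endowment and a utility $\sum_{j\in S}u_j(x_j)$, where the nonempty set $S$ and the functions $u_j\in C^3(0,\infty)$ depend on the trader. Suppose that $u_j'>0>u_j''$, and that $\sigma_j(x)=-u_j'(x)/(xu_j''(x))$ satisfies*
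$$1\le\sigma_j(x)\le\sigma,\qquad|x\sigma_j'(x)|\le\beta(\sigma_j(x)-1).$$
*Then Assumption 1 holds with $\kappa=6\sigma(1+\beta)$.*

**Example 1 (CES economy).** A CES trader with exponent $\rho\in(0,1)$ has $\sigma_j\equiv1/(1-\rho)$, and a Cobb–Douglas trader has $\sigma_j\equiv1$. In both cases $\beta=0$. The same is true of the non-homothetic utilities $\sum_jc_jx_j^{\rho_j}$ with $\rho_j\in(0,1)$. Any population of such traders has $\kappa=6\sigma$, whatever its coefficients and endowments.

### 3.3. The neighborhood and the Newton map

**Lemma 3.3.** *We have $0\in\mathcal C(n/\delta)$. If $y\in\mathcal C(\mu)$, then:*

*(a) $\mu/(2+2\mu)\le p_j\le\sqrt{2n}$ and $z_j(y)\le\mu\sqrt n$ for all $j$.*

*(b) The matrix $G=\operatorname{diag}(p)\nabla H_\mu(y)$ has nonpositive off-diagonal entries. Its row sums are at least $\mu/2$, and its $k$th column sum is at least $\mu p_k^2/2$.*

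Fix $y\in\mathcal C(\mu)$, and put $A=\nabla H_\mu(y)$ and $c=\mu\cosh y$. Then
$$(Av)_j=c_jv_j+\sum_ka_{jk}(y)(v_j-v_k). \tag{3.1}$$
This matrix is strictly diagonally dominant with nonpositive off-diagonal entries, so $A^{-1}\ge0$ entrywise. Also $A^{-1}c=\mathbf 1$. Define the norm
$$\|v\|_\diamond=\big\|A^{-1}|Av|\big\|_\infty,\qquad\text{so that}\qquad\|v\|_\infty\le\|v\|_\diamond\le\frac{\|A\|_\infty}{\mu}\|v\|_\infty. \tag{3.2}$$
This norm is useful because of the identity
$$Q(v)_j:=c_jv_j^2+\sum_ka_{jk}(y)(v_j-v_k)^2=2v_j(Av)_j-(A(v^2))_j. \tag{3.3}$$
It gives $A^{-1}Q(v)\le2\|v\|_\diamond^2\mathbf 1$, however ill-conditioned $A$ is. By Lemma 3.1(c), $Q(v)$ also bounds the error of linearization. Together these facts yield the next theorem.

**Theorem 3.1 (Dimension-free contraction).** *Let $\mu'=(1-\delta)\mu$ and $\Phi(v)=v-A^{-1}H_{\mu'}(y+v)$. Then $\|\Phi(0)\|_\diamond\le\varrho/4$, and*
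$$\|\Phi(v)-\Phi(v')\|_\diamond\le\tfrac12\|v-v'\|_\diamond\qquad\text{whenever }\|v\|_\diamond,\|v'\|_\diamond\le\varrho .$$

## 4. Fast Solution of Newton-Type Equations

An $N\times N$ matrix $L$ is an *Eulerian Laplacian* if $(Lx)_j=\sum_kw_{jk}(x_j-x_k)$, where $w_{jk}\ge0$, $w_{jj}=0$, and $\sum_kw_{jk}=\sum_kw_{kj}$ for every $j$. Such a matrix has $L\mathbf 1=L^\top\mathbf 1=0$ and
$$u^\top Lv+v^\top Lu=\sum_{j,k}w_{jk}(u_j-u_k)(v_j-v_k). \tag{4.1}$$

The Newton systems reduce to this form. Let $N=n+1$, and define $J:\mathbb R^N\to\mathbb R^n$ by $(Jx)_j=x_j-x_N$. By Lemma 3.3(b), $L=J^\top GJ$ is an Eulerian Laplacian. If $Lx=J^\top\operatorname{diag}(p)f$, then $A(Jx)=f$, because $J^\top$ is injective. In this section $N\ge3$.

### 4.1. An approximation from two moments

Let $X_1,\dots,X_N$ be points of a Euclidean space, with distances $d_{jk}$. Suppose that
$$r<d_{jk}\le R=2^qr\qquad(j\ne k)$$
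for some $r>0$ and some integer $q\ge1$. An Eulerian Laplacian *fits* the data $(\xi_j,g_j)_{j\le N}$ if, for every $j$,
$$\sum_kw_{jk}d_{jk}^2\le g_j,\qquad\Big\|\sum_kw_{jk}(X_j-X_k)-\xi_j\Big\|_1\le\frac{g_j}R. \tag{4.2}$$
We call the two sums the *spread* and the *drift* of row $j$.

Let $X$ be the matrix with rows $X_j$, and let $\chi_j=\|X_j\|^2$. The drift is $(LX)_j$ and the spread is $2\langle X_j,(LX)_j\rangle-(L\chi)_j$. In dimension $k_0$, all drifts and spreads are therefore obtained from $k_0+1$ products with $L$. Finding *some* Laplacian that fits given data is a linear program in the weights.

**Lemma 4.1 (Two moments suffice).** *Let $\tilde L$ fit the data. From the points, the data and $\tilde L$, one can compute a symmetric matrix $B\succeq0$, with $B\mathbf 1=0$, that has the following properties. Write $\|x\|_B^2=x^\top Bx$.*

*(a) For every $L$ that fits the data and all $x,x'\in\mathbb R^N$,*
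$$|x'^\top(L-\tilde L)x|\le\|x'\|_B\|x\|_B,\qquad x^\top Lx\le\|x\|_B^2 .$$

*(b) If the rows of a matrix $E$ satisfy $\|E_j-E_k\|\le d_{jk}$ for all $j,k$, then*
$$\operatorname{tr}(E^\top BE)\le Cq^2\log^2N\sum_jg_j .$$

On a long directed cycle, the antisymmetric part of $L$ can exceed the symmetric part by a factor of order $N$. The lemma says that, on vectors that vary slowly over the points, the drifts determine this large part.

### 4.2. A preconditioned pass

Suppose that $L$ fits the data and that $x^\top Lx>0$ for all nonzero $x\perp\mathbf 1$. Then $B$ and $B+\tilde L$ are invertible on $\mathbf 1^\perp$, and all inverses below are taken there. Given $h\perp\mathbf 1$, set $u_0=0$ and
$$v_\tau=u_\tau-(B+\tilde L)^{-1}(Lu_\tau-h),\qquad u_{\tau+1}=u_\tau-B^{-1}(Lv_\tau-h). \tag{4.3}$$
A *pass* of length $T$ returns $Sh=\frac1T\sum_{\tau<T}v_\tau$. It is linear in $h$ and uses $2T$ products.

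**Lemma 4.2.** *For $x\perp\mathbf 1$, the error $x'=x-SLx$ satisfies $x'^\top Lx'\le\|x\|_B^2/(2T)$. When $h=0$, the map $u_\tau\mapsto u_{\tau+1}$ is nonexpansive in $\|\cdot\|_B$.*

### 4.3. The solver

**Theorem 4.1.** *Let $\Lambda\ge N$ and $\zeta\in(0,\frac12)$ be given, and put $\lambda=\log(\Lambda/\zeta)$. Let $L$ be an unknown Eulerian Laplacian with $\|L\|\le\Lambda$ and $x^\top Lx\ge\|x\|^2/\Lambda$ on $\mathbf 1^\perp$. Suppose that each product $Lv$ is available with error at most $e^{-C\lambda^2}\|v\|$.*

*A randomized procedure that uses $O(\lambda^7)$ products succeeds, with probability at least $1-\zeta$, in building the following solver. For every $h\perp\mathbf 1$, the solver uses $O(\lambda^5)$ products and returns $\hat x$ with $\|\hat x-L^{-1}h\|\le\zeta\|h\|$.*

The remaining work consists of $O(\lambda)$ linear programs of polynomial size, and polynomially many arithmetic operations and evaluations of elementary functions.

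## 5. Convergence Analysis of the Second-Order Tâtonnement

### 5.1. The upper bound

**Theorem 5.1 (Main theorem).** *Suppose that Assumption 1 holds and that reports have $b\ge C\ell^2$ bits. With probability at least $1-\epsilon$, the process of Section 2.3 returns an $\epsilon$-approximate equilibrium after*
$$O\big(\kappa\log^8(n\kappa/\epsilon)\big)$$
*rounds. In each round it posts one price vector and observes only the aggregate excess demand.*

The theorem needs no bound on equilibrium prices. It does not even require that an exact equilibrium exist.

### 5.2. A matching lower bound in $\kappa$

**Theorem 5.2.** *Let $\sigma\ge2$ and $b\ge1$. Consider markets with $n$ goods and one CES trader of elasticity $\sigma$. Suppose that a randomized mechanism uses at most $T$ rounds and finds a $\frac12$-approximate equilibrium with probability at least $\frac23$, for every such market and all $b$-bit reports. Then*
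$$T+1\ge\frac1{88}\min\Big\{n,\ \frac{\sigma-1}{b+2+3\log n}\Big\}.$$

These markets satisfy Assumption 1 with $\kappa=6\sigma$. Thus, for $n\ge\kappa$ and reports with $\lceil C\ell^2\rceil$ bits, the optimal number of rounds is $\kappa$ up to powers of $\ell$.

## 6. Further Applications

### 6.1. Two-sided market clearing

Definition (1.1) allows very cheap goods to remain unsold. This can be excluded at a cost that is polylogarithmic in the range of equilibrium prices.

**Corollary 6.1.** *Suppose also that $z(p^*)=0$ for some $p^*>0$ with $\max_jp_j^*/\min_jp_j^*\le D$. Run with accuracy $\epsilon/D$, the process returns $p$ with $\|z(p)\|_\infty\le\epsilon$, with probability at least $1-\epsilon$. It uses $O(\kappa\log^8(n\kappa D/\epsilon))$ rounds.*

### 6.2. Smale's information model

If the auctioneer can observe $z$ and $\nabla z$ exactly, the Newton systems can be solved directly. The proof of Theorem 5.1 then gives a worst-case bound for a Newton price process in the Arrow–Debreu model.

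**Corollary 6.2.** *Under Assumption 1, a deterministic process finds an $\epsilon$-approximate equilibrium with $O(\kappa\ell)$ evaluations of the Jacobian and $O(\kappa\ell^2)$ price updates.*

## 7. Conclusion

In gross-substitutes exchange markets with regular cross-price effects, aggregate demand alone supports a Newton process that converges in polylogarithmically many rounds.

This is a statement about information. The auctioneer keeps a memory and does centralized computation, and we have not optimized the exponent $8$ or the precision of the reports. We do not know whether a deterministic mechanism can match the bound. Complementary goods also remain open. The natural next case is CES with $\rho\in[-1,0)$, where a convex formulation exists (Codenotti, McCune, Penumatcha and Varadarajan 2005) but $A^{-1}$ need not be nonnegative.

## Appendix A. Analysis of the Excess Demand

### A.1. Proof of Lemma 3.1

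Part (a) follows by differentiating the homogeneity identity and Walras' law.

The first claim of (b) is Grönwall's inequality along the segment from $y$ to $y'$. For the second, lower every log-price except the $j$th by $t$. Then $z_j$ decreases at rate at least $e^{-\kappa t}\sum_ka_{jk}(y)$. Integrate over $t\ge0$ and use $z_j\ge-1$.

For (c), homogeneity gives $\nabla^2z_j\,\mathbf 1=0$, so we may assume $u_j=v_j=0$. For $k,l\ne j$, the entries $h_{kl}=\partial a_{jk}/\partial y_l$ of $\nabla^2z_j$ are symmetric and satisfy $\sum_l|h_{kl}|\le\kappa a_{jk}$. By Cauchy–Schwarz,
$$\Big|\sum_{k,l}h_{kl}u_kv_l\Big|^2\le\sum_{k,l}|h_{kl}|u_k^2\cdot\sum_{k,l}|h_{kl}|v_l^2\le\kappa^2\sum_ka_{jk}u_k^2\cdot\sum_la_{jl}v_l^2.\qquad\square$$

### A.2. Proof of Lemma 3.2

Consider one trader with endowment $e$. Since $\sigma_j\le\sigma$, each $u_j'$ decreases from $\infty$ to $0$. Her demand on $S$ is therefore positive. It is determined by the budget equation and the conditions $u_j'(x_j)=\alpha p_j$ for a multiplier $\alpha$. By the implicit function theorem, it is $C^2$ in $y$. Outside $S$, put $x_j=0$ and $\sigma_j=1$.

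Let a dot denote the derivative in a direction $v$ with $\|v\|_\infty\le1$, and put $t=-\dot\alpha/\alpha$. Then $\dot x_j=\sigma_jx_j(t-v_j)$. Differentiating the budget equation gives
$$t=\frac{\sum_k\nu_kv_k}{\sum_k\nu_k},\qquad\nu_k=p_ke_k+(\sigma_k-1)p_kx_k\ge0 .$$
Hence $|t|\le1$, and for $k\ne j$,
$$\frac{\partial x_j}{\partial y_k}=\frac{\sigma_jx_j\,\nu_k}{\sum_l\nu_l}\ge0 .$$

Say that a quantity $f\ge0$ has *rate* $\gamma$ if $|\dot f|\le\gamma f$. Both $x_j$ and $p_jx_j$ have rate $2\sigma$. Consequently $\sigma_j$ and $\sigma_j-1$ have rate $2\sigma\beta$. Each of $\sigma_jx_j$, $\nu_k$ and $\sum_l\nu_l$ then has rate $2\sigma(1+\beta)$, so $\partial x_j/\partial y_k$ has rate $6\sigma(1+\beta)$. Sum over the traders and maximize over $v$. $\square$

### A.3. Proof of Lemma 3.3

At $y=0$ we have $\sum_jz_j=0$ and $z\ge-\mathbf 1$, so $|z_j|\le n$. This proves $0\in\mathcal C(n/\delta)$.

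Now let $y\in\mathcal C(\mu)$ and $H=H_\mu(y)$. Walras' law gives
$$\tfrac\mu2(\|p\|^2-n)=\langle p,H\rangle\le\delta\mu n,$$
so $\|p\|^2\le2n$. We also have
$$-1\le z_j\le\mu\Big(\frac{p_j}2-\frac1{2p_j}+\delta\Big).$$
This yields $z_j\le\mu\sqrt n$. If $p_j\le1$, it also yields $1/p_j\le2+2/\mu$. This proves (a).

By (3.1), the off-diagonal entries of $G$ are nonpositive, and its $j$th row sum is $\mu p_j\cosh y_j\ge\mu/2$. By Lemma 3.1(a), its $k$th column sum is
$$p_k(\mu\cosh y_k+z_k)=p_k(\mu p_k-H_k)\ge(1-\delta)\mu p_k^2.\qquad\square$$

### A.4. Proof of Theorem 3.1

We have $H_{\mu'}(y)=H_\mu(y)-\delta\mu\sinh y$, so $|H_{\mu'}(y)|\le2\delta c$. Since $A^{-1}c=\mathbf 1$, this gives $\|\Phi(0)\|_\diamond\le2\delta\le\varrho/4$.

By (3.3) and $A^{-1}\ge0$,
$$A^{-1}Q(v)\le2\|v\|_\infty A^{-1}|Av|-v^2\le2\|v\|_\diamond^2\mathbf 1 .$$
Cauchy–Schwarz in each row of $A^{-1}$ then gives
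$$A^{-1}\sqrt{Q(u)Q(v)}\le2\|u\|_\diamond\|v\|_\diamond\mathbf 1. \tag{A.1}$$

Let $\|v\|_\diamond\le\varrho$ and $t\in[0,1]$. Then $\mu'|\sinh(y_j+tv_j)|\le e^\varrho c_j$. Combining this with Lemma 3.1(b), Lemma 3.1(c) and Cauchy–Schwarz, we obtain
$$\big|\nabla^2H_{\mu'}(y+tv)[u,v]\big|\le\kappa e^{\kappa\varrho}\sqrt{Q(u)Q(v)}.$$
Moreover,
$$A\,\nabla\Phi(v)u=\delta\,cu-\int_0^1\nabla^2H_{\mu'}(y+tv)[u,v]\,dt .$$
Take absolute values, apply $A^{-1}$, and use (A.1):
$$\|\nabla\Phi(v)u\|_\diamond\le\big(\delta+2\kappa\varrho e^{\kappa\varrho}\big)\|u\|_\diamond\le\Big(\frac1{50}+\frac{e^{1/6}}3\Big)\|u\|_\diamond\le\frac12\|u\|_\diamond .$$
The ball is convex, so the Lipschitz bound follows. $\square$

## Appendix B. Proofs for the Newton-Type Equations

### B.1. Proof of Lemma 4.1

**Step 1: smoothing at each scale.** Let $r_i=2^ir$. We define stochastic matrices $K_0,\dots,K_q$. Put $K_0=I$ and $K_q=\mathbf 1\mathbf 1^\top/N$. For $0<i<q$, put $K_i(j,a)=\pi_a(X_j)$, where
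$$\pi_a(Z)=\frac{e^{-\psi_a(Z)}}{\sum_{a'}e^{-\psi_{a'}(Z)}},\qquad\psi_a(Z)=\sqrt{1+\|Z-X_a\|^2/r_i^2}.$$
For $x\in\mathbb R^N$, let $o_{ij}(x)=\big(\sum_aK_i(j,a)(x_a-x_j)^2\big)^{1/2}$.

Fix $i,j,x$, and write $f=K_ix$ and $o=o_{ij}(x)$. We claim that there is a vector $s_j$ such that
$$|f_j-x_j|\le o,\qquad\|s_j\|\le\frac{2o}{r_i},\qquad|f_k-f_j-\langle s_j,X_k-X_j\rangle|\le\frac{6o\,d_{jk}^2}{r_i^2}\ \text{ if }d_{jk}\le r_i. \tag{B.1}$$
We also claim that
$$\sum_aK_i(j,a)d_{ja}^2\le8r_i^2\log^2N. \tag{B.2}$$

The first bound in (B.1) is Jensen's inequality. For $i\in\{0,q\}$, the other claims hold with $s_j=0$, because $r_0<d_{jk}\le r_q$ for $k\ne j$.

Let $0<i<q$. Parametrize a ray from $X_j$ by $t=\text{length}/r_i$. Along it, $|\psi_a'|\le1$ and $0\le\psi_a''\le1$. With expectations taken under $\pi$,
$$(\log\pi_a)'=-\psi_a'+\mathbb E\psi',\qquad(\log\pi_a)''=-\psi_a''+\mathbb E\psi''-\operatorname{Var}\psi'.$$
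Hence $|\pi_a'|\le2\pi_a$ and $|\pi_a''|\le5\pi_a$. The function $F=\sum_a\pi_a\cdot(x_a-x_j)$ therefore satisfies $|F'(0)|\le2o$ and $|F''(t)|\le5e^{2t}o$. For $t\le1$, its first-order Taylor remainder is at most $\frac54(e^{2t}-1-2t)o\le6t^2o$. This proves (B.1) with $s_j=\nabla F(X_j)$.

For (B.2), the points with $d_{ja}\le2r_i\log N$ contribute at most $4r_i^2\log^2N$. For the others, use $\pi_a(X_j)\le e^{1-d_{ja}/r_i}$ and the fact that $t^2e^{-t}$ decreases for $t\ge2$. Each contributes at most $4er_i^2\log^2N/N^2$, and $N\ge3$.

**Step 2: definition of $B$.** For $0\le i<q$, put $D_i=K_i-K_{i+1}$, and define
$$\phi_i(x)^2=\frac1{r_i^2}\sum_jg_j\big(o_{ij}(x)^2+o_{i+1,j}(x)^2\big)+(D_ix)^\top\tilde L(D_ix),\qquad x^\top Bx=175q\sum_{i<q}\phi_i(x)^2 .$$
This is an explicit positive semidefinite form that vanishes on constant vectors.

**Step 3: one scale.** Let $L$ fit the data. Put $M=L-\tilde L$ and $\bar w=w+\tilde w$, and write
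$$\|u\|_g^2=\sum_jg_ju_j^2,\qquad\|u\|_*^2=\sum_{j,k}\bar w_{jk}(u_j-u_k)^2=2u^\top Mu+4u^\top\tilde Lu .$$
Fix $i$ and $x$. Let $f=D_ix$, $\phi=\phi_i(x)$, and $\bar o_j=o_{ij}(x)+o_{i+1,j}(x)$. By (B.1), $|f_j|\le\bar o_j$, so
$$\|f\|_g\le\|\bar o\|_g\le\sqrt2\,r_i\phi. \tag{B.3}$$

Subtract the expansions (B.1) at scales $i$ and $i+1$. This gives a vector $s_j$ with $\|s_j\|\le2\bar o_j/r_i$, whose remainders $\omega_{jk}=f_k-f_j-\langle s_j,X_k-X_j\rangle$ satisfy
$$|\omega_{jk}|\le6\bar o_j\frac{d_{jk}^2}{r_i^2}+\frac{d_{jk}}{r_i}|f_k-f_j|\qquad\text{for all }k .$$
For $d_{jk}\le r_i$ this follows from (B.1). For $d_{jk}>r_i$ it follows from the triangle inequality.

Now expand
$$(Mf)_j=\langle s_j,(MX)_j\rangle-\sum_k(w_{jk}-\tilde w_{jk})\omega_{jk}.$$
By (4.2), $\|(MX)_j\|\le2g_j/r_i$ and $\sum_k\bar w_{jk}d_{jk}^2\le2g_j$. Therefore
$$|(Mf)_j|\le\frac{16\bar o_jg_j}{r_i^2}+\frac{\sqrt{2g_j}}{r_i}\Big(\sum_k\bar w_{jk}(f_k-f_j)^2\Big)^{1/2}.$$
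By Cauchy–Schwarz and (B.3), every $u$ satisfies
$$|u^\top Mf|\le\frac{\sqrt2\,\|u\|_g}{r_i}\big(16\phi+\|f\|_*\big). \tag{B.4}$$
Take $u=f$, and use (B.3) and $f^\top\tilde Lf\le\phi^2$. We get $\|f\|_*^2\le68\phi^2+4\phi\|f\|_*$, and hence
$$\|D_ix\|_*\le11\phi_i(x). \tag{B.5}$$

**Step 4: proof of (a).** If $i'\le i$, then (B.3)–(B.5) and $r_{i'}\le r_i$ give
$$|(D_{i'}x')^\top M(D_ix)|\le54\,\phi_{i'}(x')\phi_i(x).$$
By (4.1), $|u^\top Mv+v^\top Mu|\le\|u\|_*\|v\|_*$ for all $u,v$. If $i'>i$, we may therefore exchange the two arguments, and the same bound holds with constant $54+121=175$.

The vector $x-\sum_iD_ix$ is constant, and $M$ annihilates constant vectors on both sides. Thus
$$|x'^\top Mx|\le175\sum_{i'}\phi_{i'}(x')\sum_i\phi_i(x)\le\|x'\|_B\|x\|_B .$$
Similarly, $x^\top Lx\le\frac12\|x\|_*^2\le\frac{121}2\big(\sum_i\phi_i(x)\big)^2\le\|x\|_B^2$.

**Step 5: proof of (b).** Below, sums over $x$ range over the columns of $E$. By (B.2),
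$$\sum_xo_{ij}(x)^2=\sum_aK_i(j,a)\|E_a-E_j\|^2\le8r_i^2\log^2N .$$
So the first term of $\phi_i(x)^2$ sums to at most $40\log^2N\sum_jg_j$.

By (B.1), rows $j$ and $k$ of $K_iE$ differ in norm by at most $24d_{jk}\log N$ if $d_{jk}\le r_i$. Otherwise they differ by at most $d_{jk}+6r_i\log N\le7d_{jk}\log N$. Hence the corresponding rows of $D_iE$ differ by at most $48d_{jk}\log N$. By (4.1) and (4.2), the second term of $\phi_i(x)^2$ sums to at most $\frac12\cdot48^2\log^2N\sum_jg_j$. Summing over $i$ proves (b). $\square$

### B.2. Proof of Lemma 4.2

Let $h=Lx$ and $M=L-\tilde L$. Write $u=u_\tau-x$, $v=v_\tau-x$, and $u'=u_{\tau+1}-x$.

The first equation of (4.3) says that $(B+\tilde L)(u-v)=Lu$, or equivalently $Lv=(B-M)(u-v)$. The second then gives $u'-v=B^{-1}M(u-v)$. By Lemma 4.1(a), $\|u'-v\|_B\le\|u-v\|_B$. Therefore
$$\|u\|_B^2-\|u'\|_B^2=2v^\top B(u-u')+\|u-v\|_B^2-\|u'-v\|_B^2\ge2v^\top Lv .$$
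This holds for any value of $u_\tau\perp\mathbf 1$, so taking $x=0$ proves nonexpansiveness. For the error bound, sum over $\tau<T$ and use the convexity of $v\mapsto v^\top Lv$. $\square$

### B.3. Proof of Theorem 4.1

We construct passes $S_0,S_1,\dots$. Each $S_t$ denotes the exact linear map defined by (4.3) with the true $L$. Let $E_0$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $E_{t+1}=(I-S_tL)E_t$. We maintain the invariant
$$2\operatorname{tr}(E_t^\top LE_t)=\sum_{j,k}w_{jk}\|(E_t)_j-(E_t)_k\|^2\le\theta_t:=2^{1-t}\Lambda^2. \tag{B.6}$$
It holds for $t=0$ because $\operatorname{tr}L\le N\Lambda$. The columns of $E_t$ lie in $\mathbf 1^\perp$, so (B.6) implies $\|E_t\|_F^2\le\Lambda\theta_t/2$. We stop at the first index $t^*$ with $\Lambda\theta_{t^*}\le(\zeta/2\Lambda)^2$. Thus $t^*=O(\lambda)$.

We now describe stage $t$. Write $E=E_t$, $\theta=\theta_t$, and $r=\sqrt\theta/\Lambda^2$. Step 4 verifies the accuracies requested along the way.

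**Step 1: the points.** Draw an $N\times k_0$ matrix $\Gamma$ with independent uniform entries $\pm1/\sqrt{k_0}$. We use the Johnson–Lindenstrauss lemma in the form of Achlioptas (2003): if $k_0\ge C\log(N/\zeta')$, then with probability at least $1-\zeta'$, multiplication by $\Gamma$ preserves all distances among $N$ fixed points within a factor $2$.

Apply it to the rows of $E$, which are fixed before $\Gamma$ is drawn, with $\zeta'=\zeta/t^*$. Then $k_0=O(\lambda)$. We assume from now on that this event occurs at every stage.

Compute a matrix $Y$ whose rows are within $r/4$ of those of $E\Gamma$. Set $X_j=(4Y_j,\,2jr)\in\mathbb R^{k_0+1}$. For $j\ne k$, we have $d_{jk}\ge2r$ and
$$\|E_j-E_k\|\le2\|Y_j-Y_k\|+r\le d_{jk}\le8\|E_j-E_k\|+2Nr. \tag{B.7}$$
Since $\|E_j-E_k\|\le\sqrt{\Lambda\theta}$, all distances are at most $10\Lambda^3r$. We may therefore take $q=\lceil\log_2(10\Lambda^3)\rceil$. Since $\sum_{j,k}w_{jk}=\operatorname{tr}L\le N\Lambda$,
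$$\sum_{j,k}w_{jk}d_{jk}^2\le128\theta+8N^3\Lambda r^2\le136\theta .$$

**Step 2: the data.** With $k_0+2$ products, measure each drift to within $\theta/(NR)$ in the $1$-norm, and each spread to within $\theta/N$. Let $\xi_j$ be the measured drift, and let $g_j$ be the measured spread plus $2\theta/N$.

Then $g_j$ exceeds the true spread by between $\theta/N$ and $3\theta/N$. So $L$ fits the data, and $\sum_jg_j\le139\theta$. In particular, the linear program (4.2) is feasible. Let $\tilde L$ be any solution, and let $B$ be the matrix of Lemma 4.1.

**Step 3: the pass.** Let $S_t$ be the pass of length $T$ for $(\tilde L,B)$. Apply Lemma 4.2 to each column of $E$, and then Lemma 4.1(b), whose hypothesis is (B.7). This gives
$$2\operatorname{tr}(E_{t+1}^\top LE_{t+1})\le\frac{\operatorname{tr}(E^\top BE)}T\le\frac{Cq^2\log^2N}T\,\theta .$$
A suitable $T=O(\log^4\Lambda)$ makes the right side at most $\theta/2$, which maintains (B.6).

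Given $h\perp\mathbf 1$, the final solver sets $x_0=0$ and $x_{t+1}=x_t+S_t(h-Lx_t)$. With exact products, $L^{-1}h-x_t=E_tL^{-1}h$. Since $\|L^{-1}h\|\le\Lambda\|h\|$, the error at $t^*$ is at most $\zeta\|h\|/2$.

One solve uses $O(t^*T)=O(\lambda^5)$ products, and so does one application of any $E_t$ to a vector. The construction makes $k_0$ such applications per stage, for a total of $O(\lambda^7)$ products.

**Step 4: inexact products.** Suppose that products have error at most $\eta\|v\|$, and project each returned vector onto $\mathbf 1^\perp$.

By Lemma 4.1(a), $B\succeq I/\Lambda$ on $\mathbf 1^\perp$. So $B^{-1}$ and $(B+\tilde L)^{-1}$ have norm at most $\Lambda$. Applying Lemma 4.1(b) to the single column $rx/2$, for a unit vector $x$, shows that $\|B\|\le\Lambda^{O(1)}$. By the nonexpansiveness in Lemma 4.2, all powers of the homogeneous step in (4.3) then have norm at most $\Lambda^{O(1)}$.

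An inexact step adds a perturbation of norm at most $\eta\Lambda^{O(1)}(\|u_\tau\|+\|h\|)$. It follows by induction on $\tau$ that $\|S_t\|\le\Lambda^{O(1)}$, and that an inexact pass returns $S_th$ with error at most $\eta\Lambda^{O(1)}\|h\|$. A composition of $O(\lambda)$ passes has error at most $\eta\Lambda^{O(\lambda)}\le\eta e^{O(\lambda^2)}$ times the norm of its input.

Every accuracy requested in Steps 1 and 2 is at least $e^{-O(\lambda)}$, and so is the remaining allowance $\zeta/2$ of the final solver. The inputs in Steps 1 and 2 have norm at most $e^{O(\lambda)}$. Hence $\eta=e^{-C\lambda^2}$ suffices. $\square$

## Appendix C. Detailed Convergence Analysis

### C.1. Proof of Theorem 5.1 and Corollary 6.2

The loop has $O(\kappa\ell)$ phases, and $\epsilon/(2\sqrt n)\le\mu\le50\kappa n$ throughout. We show that each phase maps a point $y\in\mathcal C(\mu)$ to a point of $\mathcal C(\mu')$. Lemma 3.3 starts the induction, and at termination it gives $z\le\mu\sqrt n\,\mathbf 1\le\epsilon\mathbf 1$.

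**Magnitudes.** By Lemmas 3.1 and 3.3, the quantities $p_j$, $1/p_j$ and $\|A\|_\infty$ are at most $e^{O(\ell)}$. The same bound holds for $z$ and its first two derivatives on the box $\|y'-y\|_\infty\le1/\kappa$.

By Lemma 3.3(b), the symmetric part of $G$ is diagonally dominant with margin at least $e^{-O(\ell)}$. Also $\|Jx\|=\|x-x_N\mathbf 1\|\ge\|x\|$ for $x\perp\mathbf 1$. Thus $L=J^\top GJ$ satisfies the hypotheses of Theorem 4.1 with a value $\Lambda=e^{O(\ell)}$ that depends only on $n,\kappa,\epsilon$. Take $\zeta=e^{-C\ell}$, so that $\lambda=O(\ell)$.

**Products.** Let $\|v\|_\infty=1$ and $h=2^{-b/2}$. By Taylor's theorem, the difference quotient of the reports at $y+hv$ and $y$ is within
$$e^{O(\ell)}\big(h+2^{-b}/h\big)=e^{O(\ell)}2^{-b/2}$$
of $\nabla z(y)v$. So two rounds give one product with $L$. If $b\ge C\ell^2$, it has the accuracy that Theorem 4.1 requires.

**Newton steps.** Write the iterates of the phase as $y+v_\tau$, with $v_0=0$. As long as $\|v_\tau\|_\diamond\le\varrho$, Theorem 4.1 and (3.2) give
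$$\|v_{\tau+1}-\Phi(v_\tau)\|_\diamond\le\nu:=e^{O(\ell)}(\zeta+2^{-b}),$$
where the implied constant does not depend on $\zeta$ or $b$. We can therefore make $\nu\le e^{-C\ell}$ for any prescribed constant $C$. In particular, $\nu\le\varrho/4$.

By Theorem 3.1, the iterates stay in the ball of radius $\varrho$, and $\Phi$ has a fixed point $v^*$ there. Moreover, $\|v_\tau-v^*\|_\diamond\le2^{-\tau}\varrho+2\nu$. Hence
$$\|H_{\mu'}(y+v_\tau)\|_\infty=\|A(v_\tau-\Phi(v_\tau))\|_\infty\le\tfrac32\|A\|_\infty\big(2^{-\tau}\varrho+2\nu\big).$$
Membership in $\mathcal C(\mu')$ follows once this is at most $\delta\mu'e^{-\|y\|_\infty-\varrho}$, a threshold that is at least $e^{-O(\ell)}$. So $O(\ell)$ steps suffice.

**Count.** A phase uses $O(\ell^7)$ rounds to build the solver and $O(\ell\cdot\ell^5)$ rounds for its Newton steps. The total is $O(\kappa\ell^8)$. The probability that some construction fails is $O(\kappa\ell)\zeta\le\epsilon$.

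With exact Jacobians and exact solves, the same argument applies with $\nu=0$. This proves Corollary 6.2. $\square$

### C.2. Proof of Theorem 5.2

Put $\omega=(b+2+3\log n)/(\sigma-1)$. The claim is trivial unless $n\ge14$ and $\omega\le1$, so assume both.

**The instance.** The trader owns all goods and has utility $\sum_jc_jx_j^{1-1/\sigma}$. The coefficients $c_j$ are independent and uniform on $(0,1)$. With $t_j=\log(c_j/p_j)$, her demand is
$$x_j=\frac{\|p\|_1\,e^{\sigma t_j}}{\sum_kc_ke^{(\sigma-1)t_k}} .$$
Her spending on good $k$ is proportional to the $k$th term of the denominator.

Let $\mathcal G$ be the event that $\min_jc_j\ge n^{-2}$ and $\sum_jc_j\ge n/4$. By a union bound and Chebyshev's inequality, $\Pr(\mathcal G)\ge1-7/(3n)\ge5/6$.

**The reports.** Let $W=\{j:t_j\ge t_{\max}-\omega\}$. Report the excess demand that would result if the coefficients outside $W$ were zero.

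On $\mathcal G$, the omitted terms of the denominator total at most $n^3e^{-(\sigma-1)\omega}=e^{-b-2}$ times the retained ones. Each omitted demand is at most $e^{-\sigma\omega}\|x\|_\infty\le e^{-b-2}\|x\|_\infty$. Since $\|x\|_\infty\le1+\|z\|_\infty$, these are valid $b$-bit reports on $\mathcal G$. Run the mechanism against them for at most $T$ rounds, and count its output as one more round.

**Few coefficients are revealed.** In each round, tell the mechanism $W$ and $(c_j)_{j\in W}$. These determine the report. Condition on its random bits and on the history. The history imposes only an upper bound on each unrevealed coefficient, so these coefficients remain independent and uniform on intervals $(0,\bar c_j)$. In the next round, each unrevealed $t_j$ therefore has density at most $1$.

Except for the unrevealed good with the largest $t_j$, a good can be newly revealed only if $t_j\in[m_j-\omega,m_j]$. Here $m_j$ is the maximum of $t_k$ over the other unrevealed goods. Since $m_j$ is independent of $t_j$, this event has probability at most $\omega$. The expected total number of revealed goods is thus at most $(T+1)(1+n\omega)$.

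**Many must be revealed.** Suppose that $\mathcal G$ holds and that the output $p$ satisfies $x\le\frac32\mathbf 1$. This has probability at least $\frac56\cdot\frac23>\frac12$. The trader spends at least $\frac34$ of her income on $W$, so $\sum_{j\in W}p_j\ge\frac12\|p\|_1$.

For $j\in W$ we have $p_j\le e^{\omega-t_{\max}}$, while $\|p\|_1\ge e^{-t_{\max}}n/4$. Hence $|W|\ge n/(8e)$. It follows that
$$(T+1)(1+n\omega)\ge\frac n{16e}\ge\frac n{44},$$
and so $T+1\ge\frac1{88}\min\{n,1/\omega\}$. $\square$

### C.3. Proof of Corollary 6.1

On success, the output satisfies $y\in\mathcal C(\mu)$ with $\mu\le\epsilon/D$. Rescale $p^*$ so that $y\le y^*=\log p^*$, with equality in some coordinate $j$. By gross substitutability, $z_j(y)\le z_j(y^*)=0$. The definition of $\mathcal C(\mu)$ then gives $\sinh y_j\le\delta$, so $y_j\le\delta$. For every $k$,
$$y_k\le y_k^*\le y_j+\log D\le\delta+\log D .$$
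The same argument with $y\ge y^*$ gives $y_k\ge-\delta-\log D$. Therefore
$$|z_k(y)|\le\mu\big(e^\delta D/2+\delta\big)\le\mu D\le\epsilon.\qquad\square$$
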